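\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{An inertial three-operator splitting algorithm with arbitrarily varying step sizes and metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Cui, Tang and Yang proved that the inertial three-operator splitting algorithm converges when its step size is fixed. The known variable step size versions of the underlying Davis--Yin method require, for general monotone inclusions, that the changes of the step size be summable. In this paper we remove this requirement. We construct an algorithm that performs an ordinary inertial three-operator step whenever the step size is left unchanged, and that converges weakly for every sequence of step sizes in a compact subinterval of $(0,4\beta)$, where $\beta$ is the cocoercivity constant. The step sizes may even be positive definite operators. The sum of the squared residuals has a bound that does not depend on how often or by how much they change. As an application, we obtain a backtracking method for the sum of three convex functions that needs no global Lipschitz constant and whose step sizes may increase at any time. The algorithm carries additional memory, and we prove that this is unavoidable: no continuous rule acting on the original iterates can handle arbitrary switching between two step sizes.

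\section{Introduction}

A splitting algorithm solves a structured monotone inclusion by treating each operator on its own, through either a resolvent or a forward evaluation. Its speed depends strongly on the step size, or more generally on the metric, in which these operations are carried out. A good choice is rarely known in advance, so one would like to revise it while the algorithm runs.

Throughout, $H$ is a real Hilbert space, $A,B:H\to2^H$ are maximally monotone, and $C:H\to H$ is $\beta$-cocoercive. We consider the problem
\begin{equation}\label{problem}
\textrm{find }x\in H\textrm{ such that }0\in Ax+Bx+Cx .
\end{equation}
The method of Davis and Yin \cite{DY} iterates the operator
$T_\gamma=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B})$.
Building on the inertial schemes of \cite{AA,BCH}, Cui, Tang and Yang \cite{CTY} studied the iteration
\begin{equation}\label{itos}
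\left\{\begin{aligned}
y^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
x_B^k&=J_{\gamma B}y^k,\qquad x_A^k=J_{\gamma A}(2x_B^k-y^k-\gamma Cx_B^k),\\
z^{k+1}&=y^k+\lambda_k(x_A^k-x_B^k).
\end{aligned}\right.
\end{equation}
Their main result \cite[Theorem 3.1]{CTY} takes a fixed $\gamma\in(0,2\beta\bar\varepsilon)$ with $\bar\varepsilon\in(0,1)$, a nondecreasing sequence $\{\alpha_k\}\subset[0,\alpha]$ with $\alpha<1$, and
\begin{equation}\label{old}
0<\lambda\le\lambda_k\le(2-\bar\varepsilon)\,
\frac{\delta-\alpha[\alpha(1+\alpha)+\alpha\delta+\sigma]}{\delta[1+\alpha(1+\alpha)+\alpha\delta+\sigma]}
\end{equation}
for suitable $\delta,\sigma>0$. It states that $\{z^k\}$ converges weakly to a fixed point of $T_\gamma$ and that $\{x_A^k\}$, $\{x_B^k\}$ converge weakly to a solution. The latter convergence is strong if $A$ or $B$ is uniformly monotone on bounded sets, or if $C$ is demiregular. Cevher, V\~u and Yurtsever \cite{CVY} obtained a similar theorem independently.

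For a fixed step size the admissible parameters have since been enlarged. Without inertia one may take $\gamma<4\beta$ and $\lambda_k$ up to $2-\gamma/(2\beta)$ \cite{DP,AT}. The analyses of Attouch and Cabot \cite{AC} and of Maul\'en, Fierro and Peypouquet \cite{MFP} show that inertia of size $\alpha$ multiplies the admissible relaxation by
\begin{equation}\label{Lambda}
\Lambda(\alpha)=\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{equation}

Varying the step size is harder, because the fixed points of $T_\gamma$ move with $\gamma$. For $C=0$, Lorenz and Tran-Dinh \cite{LT} proved convergence of a non-stationary scheme when
\begin{equation}\label{BV}
\sum_k|\gamma_{k+1}-\gamma_k|<+\infty .
\end{equation}
Atenas, Bauschke, Dao and Tam \cite{ABDT} explained this scheme as a relocation of the iterate from one fixed point set to the next. Atenas, Dao and Tam \cite{ADT} extended relocation to the Davis--Yin method, again for convergent step sizes with summable increases. The standard theory of variable metrics makes the analogous summability assumption \cite{CV}. For convex minimization, Pedregosa and Gidel \cite{PG} allow controlled increases of the step size when one of the nonsmooth terms is Lipschitz continuous.

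Projective splitting, introduced by Eckstein and Svaiter \cite{ES}, is free of (\ref{BV}). It admits forward steps, backtracking, variable metrics \cite{JE1,JE2} and inertia \cite{AGM}. Its convergence theory, however, rests on a uniform positive definiteness condition, and the Douglas--Rachford step lies on the boundary that this condition excludes. These results therefore do not contain (\ref{itos}).

The aim of this paper is to extend \cite[Theorem 3.1]{CTY} to step sizes and metrics whose variation is not restricted at all. Our Algorithm \ref{alg} uses one resolvent of $A$, one of $B$ and one evaluation of $C$ per iteration, and it performs a step of (\ref{itos}) whenever the step size is unchanged. Theorem \ref{main} proves weak convergence, strong convergence under the conditions of \cite{CTY}, and a residual bound that is uniform over all admissible step size sequences. The relaxation range is the enlarged one described above. Theorem \ref{impossible} shows that the additional memory of the algorithm cannot be avoided.

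The construction borrows two ideas. As in \cite{ES}, we measure progress in a fixed primal-dual norm. To treat metrics, we complete an operator to a coisometry by a square root, a classical device that O'Connor and Vandenberghe \cite{OV} used to identify the primal-dual hybrid gradient method with Douglas--Rachford splitting. The main difficulty is that the resulting primal-dual iterates need not approach the solution set, so Opial's lemma does not apply to them.

Section 2 collects notation and two lemmas. Section 3 presents the algorithm, the convergence theorem and the application to convex minimization. Section 4 shows that the modifications made to (\ref{itos}) are necessary. Section 5 concludes.

\section{Preliminaries}

We use the notation of \cite{BC}, and $\rightharpoonup$ denotes weak convergence. Let $\mathcal P$ be the set of bounded self-adjoint operators $\Gamma$ on $H$ such that $\Gamma\succeq mI$ for some $m>0$. For $\Gamma\in\mathcal P$, the resolvent $J_{\Gamma A}=(I+\Gamma A)^{-1}$ is defined on all of $H$ and is nonexpansive for the norm $\langle\cdot,\Gamma^{-1}\cdot\rangle^{1/2}$.

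\begin{definition}
\emph{(i)} $C$ is $\beta$-cocoercive if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y\in H$.

\noindent\emph{(ii)} $A$ is uniformly monotone on $S\subset\dom A$ if there is an increasing function $\phi:[0,+\infty)\to[0,+\infty]$, vanishing only at $0$, with $\langle x-y,u-v\rangle\ge\phi(\|x-y\|)$ for all $x,y\in S$, $u\in Ax$, $v\in Ay$.

\noindent\emph{(iii)} $A$ is demiregular at $x$ if $(x^k,u^k)\in\gra A$, $x^k\rightharpoonup x$ and $u^k\to u\in Ax$ imply $x^k\to x$.
\end{definition}

We need three standard facts \cite{BC}.

\noindent(F1) The sum of a maximally monotone operator and a continuous monotone operator with full domain is maximally monotone.

\noindent(F2) The graph of a maximally monotone operator is sequentially closed in the weak$\,\times\,$strong topology.

\noindent(F3) (Br\o ndsted--Rockafellar) Let $f$ be proper, lower semicontinuous and convex, and let $\eta\ge0$. If $f(\xi)\ge f(x)+\langle u,\xi-x\rangle-\eta$ for all $\xi$, then some $(\tilde x,\tilde u)\in\gra\partial f$ satisfies $\|\tilde x-x\|\le\sqrt\eta$ and $\|\tilde u-u\|\le\sqrt\eta$.

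We work in $H^3$ with the product inner product, and put
\[
Z=\{(x,u,0)\in H^3:\ u\in Bx,\ -u-Cx\in Ax\}.
\]
The first components of the points of $Z$ are the solutions of (\ref{problem}). If $(x,u,0)\in Z$, then $J_{\gamma B}(x+\gamma u)=x$ and $x+\gamma u$ is a fixed point of $T_\gamma$.

With $\Gamma\in\mathcal P$ we associate
\begin{equation}\label{dilation}
\kappa=\|\Gamma+\Gamma^{-1}\|,\qquad R=(\kappa\Gamma-I-\Gamma^2)^{1/2},\qquad
L(x,u,e)=x+\Gamma u+Re,
\end{equation}
and the orthogonal projector $\Pi$ of $H^3$ onto $\ker L$. The square root exists because $t+1/t\le\kappa$ on the spectrum of $\Gamma$. If $\Gamma=\gamma I$, then $\kappa=\gamma+1/\gamma$ and $R=0$. If $\Gamma$ is diagonal, so is $R$.

\begin{lemma}\label{lem:L}
\emph{(a)} $\kappa\ge2$, $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$ and $LL^*=\kappa\Gamma\succeq I$.

\noindent\emph{(b)} In the operator norm, $\kappa$ and $L$ depend continuously on $\Gamma$, and $\Pi$ is a Lipschitz function of $L$ on bounded sets.

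\noindent\emph{(c)} If $p,p'\in\gra B\times\{0\}$, then $\|p-p'\|\le\kappa\|(I-\Pi)(p-p')\|$.
\end{lemma}

\begin{proof}
Part (a) follows from $2\le t+1/t\le\kappa$ on the spectrum of $\Gamma$ and from $LL^*=I+\Gamma^2+R^2$. Part (b) follows from the continuity of the square root, the formula $I-\Pi=L^*(LL^*)^{-1}L$ and $\|(LL^*)^{-1}\|\le1$. For (c), write $p-p'=(x,u,0)$, so that $\langle x,u\rangle\ge0$. Then
\begin{align*}
\|(I-\Pi)(p-p')\|^2&=\kappa^{-1}\langle x+\Gamma u,\Gamma^{-1}x+u\rangle\\
&\ge\kappa^{-1}\big(\langle x,\Gamma^{-1}x\rangle+\langle u,\Gamma u\rangle\big)\ge\kappa^{-2}\|p-p'\|^2.\qedhere
\end{align*}
\end{proof}

The next lemma handles the inertial term. The weights $t_k$ are those of Attouch and Cabot \cite{AC}.

\begin{lemma}\label{lem:E}
Let $0\le\alpha_k\le\alpha<1$, and let sequences in a Hilbert space satisfy
\[
d^k=w^k-w^{k-1},\qquad \hat w^k=w^k+\alpha_kd^k,\qquad w^{k+1}=\hat w^k-g^k .
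\]
Put $t_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots\in[1,\frac1{1-\alpha}]$, $\chi=\frac{1+\alpha}{1-\alpha}$, $v^k=w^k+(t_k-1)d^k$ and
\[
E_k(p)=\|v^k-p\|^2+(t_k-1)(\chi-t_k)\|d^k\|^2\ \ge\ \|v^k-p\|^2 .
\]
Then $v^{k+1}=v^k-t_{k+1}g^k$ and, for every $p$,
\[
E_{k+1}(p)\le E_k(p)-t_{k+1}\Big(2\langle g^k,\hat w^k-p\rangle-\frac{\|g^k\|^2}{\Lambda(\alpha)}\Big).
\]
\end{lemma}

\begin{proof}
Write $t=t_{k+1}$ and $a=\alpha_k$. Then $t_k=1+at$ and $d^{k+1}=ad^k-g^k$. Hence $v^{k+1}=w^k+td^{k+1}=v^k-tg^k$ and $v^k-\hat w^k=a(t-1)d^k$. Expand $\|v^k-tg^k-p\|^2$ and use
$-2\langle g^k,ad^k\rangle=\|d^{k+1}\|^2-a^2\|d^k\|^2-\|g^k\|^2$. This gives
\begin{align*}
E_{k+1}(p)={}&\|v^k-p\|^2-2t\langle g^k,\hat w^k-p\rangle+t\|g^k\|^2\\
&+\chi(t-1)\|d^{k+1}\|^2-t(t-1)a^2\|d^k\|^2 .
\end{align*}
By convexity, $\|d^{k+1}\|^2\le a\|d^k\|^2+\|g^k\|^2/(1-a)$. After this substitution, the coefficient of $\|d^k\|^2$ is
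\[
a(t-1)(\chi-at)=(t_k-1)(\chi-t_k)-a\big(\chi-(1+a)t\big)\le(t_k-1)(\chi-t_k).
\]
Since $1-1/t\le\alpha$, the coefficient of $\|g^k\|^2$ is
\[
t\Big(1+\frac{\chi(1-1/t)}{1-a}\Big)\le t\Big(1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\Big)=\frac t{\Lambda(\alpha)}.\qedhere
\]
\end{proof}

\section{An inertial three-operator splitting algorithm with varying step sizes}

The step size at iteration $k$ is an operator $\Gamma_k\in\mathcal P$. We write $\kappa_k,R_k,L_k,\Pi_k$ for the objects associated with it in Section 2, and set $L_{-1}=L_0$. The variable $z^k$ of (\ref{itos}) is stored in the decomposed form $x^k+\Gamma_ku^k+R_ke^k$.

\begin{algorithm}[htb]
\caption{Inertial three-operator splitting with varying step sizes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w^0=(x^0,u^0,e^0)$ and $w^{-1}$ in $H^3$. For $k=0,1,2,\dots$, choose $\Gamma_k$, $\alpha_k$, $\lambda_k$, $\mu_k$ and compute
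\STATE $\hat w^k=(\hat x^k,\hat u^k,\hat e^k)=w^k+\alpha_k(w^k-w^{k-1})$;
\STATE $y^k=\hat x^k+\Gamma_k\hat u^k+R_k\hat e^k$;
\STATE $x_B^k=J_{\Gamma_kB}\,y^k$, \quad $s^k=\hat x^k-x_B^k$;
\STATE $x_A^k=J_{\Gamma_kA}\big(2x_B^k-y^k-\Gamma_k(Cx_B^k-\mu_ks^k)\big)$, \quad $r^k=x_B^k-x_A^k$;
\STATE $w^{k+1}=\hat w^k-\dfrac{\lambda_k}{\kappa_k}\big(\Gamma_k^{-1}r^k+\mu_ks^k,\ \ r^k,\ \ R_k\Gamma_k^{-1}r^k+\mu_k\hat e^k\big)$.
\end{algorithmic}
\end{algorithm}

Put
\[
q^k=(s^k,0,\hat e^k),\qquad G^k=L_k^*\Gamma_k^{-1}r^k+\mu_kq^k .
\]
The last line of the algorithm reads $w^{k+1}=\hat w^k-(\lambda_k/\kappa_k)G^k$. Our default choice of the correction parameter is
\begin{equation}\label{default}
\mu_k=\min\Big\{\frac{\varepsilon}{4\kappa_k},\ \|L_k-L_{k-1}\|\Big\}
\end{equation}
for some $\varepsilon>0$. It vanishes when $\Gamma_k=\Gamma_{k-1}$. If $\mu_k=0$, then $L_kL_k^*=\kappa_k\Gamma_k$ gives $L_kw^{k+1}=y^k+\lambda_k(x_A^k-x_B^k)$. The three points $L_kw^{k-1}$, $L_kw^k$, $L_kw^{k+1}$ are then related by exactly one step of (\ref{itos}), with $\Gamma_k$ in place of $\gamma$.

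For scalar step sizes $\Gamma_k=\gamma_kI$ we have $\|L_k-L_{k-1}\|=|\gamma_k-\gamma_{k-1}|$, and the third component of $w^k$ may be dropped.

The two resolvents produce $u_B^k=\Gamma_k^{-1}(y^k-x_B^k)\in Bx_B^k$ and an element $u_A^k\in Ax_A^k$ with
\begin{equation}\label{sum}
u_A^k+u_B^k+Cx_B^k=\Gamma_k^{-1}r^k+\mu_ks^k .
\end{equation}
We measure optimality by the residual
\[
\rho_k^2=\|x_A^k-x_B^k\|^2+\|u_A^k+u_B^k+Cx_B^k\|^2 .
\]

\begin{theorem}\label{main}
Let $A,B$ be maximally monotone, let $C$ be $\beta$-cocoercive, and let $\zer(A+B+C)\ne\emptyset$. Suppose that there are constants $\underline\gamma,\lambda,\varepsilon,c>0$ and $\alpha\in[0,1)$ such that the parameters of Algorithm \ref{alg} satisfy, for all $k$:

\noindent\emph{(i1)} $\Gamma_k\succeq\underline\gamma I$;

\noindent\emph{(i2)} $0\le\alpha_k\le\alpha$;

\noindent\emph{(i3)} $\lambda\le\lambda_k\le\big(2-\frac{\|\Gamma_k\|}{2\beta}-2\varepsilon\big)\Lambda(\alpha)$;

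\noindent\emph{(i4)} $c\|L_k-L_{k-1}\|\le\mu_k\le\varepsilon/(4\kappa_k)$;

\noindent\emph{(i5)} the set $\{\Gamma_k\}$ is relatively compact in the operator norm, or $\inf_k\mu_k>0$.

\noindent Then there is $(x^*,u^*,0)\in Z$ for which the following hold.

\noindent\emph{(i)} $\{x_A^k\}$ and $\{x_B^k\}$ converge weakly to $x^*\in\zer(A+B+C)$, and $u_B^k\rightharpoonup u^*$.

\noindent\emph{(ii)} If $\Gamma_k\equiv\gamma I$, then $z^k=L_kw^k$ converges weakly to the fixed point $x^*+\gamma u^*$ of $T_\gamma$.

\noindent\emph{(iii)} $\sum_k\rho_k^2<+\infty$. If $w^{-1}=w^0$, then
\[
N\min_{k<N}\rho_k^2\le\sum_{k=0}^\infty\rho_k^2\le K_0\dist(w^0,Z)^2\qquad(N\ge1),
\]
where $K_0$ depends only on $\underline\gamma$, $\beta$, $\lambda$ and $\varepsilon$.

\noindent\emph{(iv)} $\{x_A^k\}$ and $\{x_B^k\}$ converge strongly to $x^*$ in each of the following cases:

\emph{(a)} $A$ is uniformly monotone on every nonempty bounded subset of $\dom A$;

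\emph{(b)} $B$ is uniformly monotone on every nonempty bounded subset of $\dom B$;

\emph{(c)} $C$ is demiregular at every solution;

\emph{(d)} $A$ or $B$ is the subdifferential of a proper lower semicontinuous convex function and is demiregular at every solution.
\end{theorem}

Conditions (i4) and (i5) put no bound on the variation of the step sizes. By (i1) and (i3), the sequences $\{\kappa_k\}$ and $\{L_k\}$ are bounded, so (\ref{default}) always satisfies (i4). So does the simpler rule that takes $\mu_k=\varepsilon/(4\kappa_k)$ when the step size changes and $\mu_k=0$ otherwise. Condition (i5) holds automatically for scalar step sizes, and for all metrics when $H$ is finite-dimensional. All parameters may depend on the earlier iterates.

\begin{proof}
Write $|r|_k^2=\langle r,\Gamma_k^{-1}r\rangle$ and $P^k=(x_B^k,u_B^k,0)$. We apply Lemma \ref{lem:E} in $H^3$ with $g^k=(\lambda_k/\kappa_k)G^k$, and keep its notation. The letter $K$ denotes constants that may depend on the run, but not on the indices, the subsequences or the number $\delta$ below.

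\medskip\noindent\emph{Step 1: a basic identity.}
Fix $p=(x,u,0)\in Z$. By monotonicity, the numbers
\[
a_k=\langle x_A^k-x,u_A^k+u+Cx\rangle,\qquad b_k=\langle x_B^k-x,u_B^k-u\rangle
\]
are nonnegative. Put $c_k=\langle x_A^k-x,Cx_B^k-Cx\rangle$. By (\ref{sum}),
\[
a_k+b_k+c_k=\langle x_A^k-x,\Gamma_k^{-1}r^k+\mu_ks^k\rangle+\langle r^k,u_B^k-u\rangle .
\]
Since $x_A^k+\Gamma_ku_B^k=L_k\hat w^k-r^k$ and $x_A^k=\hat x^k-s^k-r^k$, we have
\begin{align*}
\langle x_A^k-x,\Gamma_k^{-1}r^k\rangle+\langle r^k,u_B^k-u\rangle&=\langle\Gamma_k^{-1}r^k,L_k(\hat w^k-p)\rangle-|r^k|_k^2,\\
\langle x_A^k-x,s^k\rangle&=\langle q^k,\hat w^k-p\rangle-\|q^k\|^2-\langle r^k,s^k\rangle .
\end{align*}
Therefore
\begin{equation}\label{identity}
\langle G^k,\hat w^k-p\rangle=|r^k|_k^2+\mu_k\langle r^k,s^k\rangle+\mu_k\|q^k\|^2+a_k+b_k+c_k .
\end{equation}
Cocoercivity gives $c_k\ge\beta\|Cx_B^k-Cx\|^2-\|r^k\|\,\|Cx_B^k-Cx\|\ge-\|r^k\|^2/(4\beta)$. With $\theta_k=\|\Gamma_k\|/(4\beta)$, this inequality and (i3) yield
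\begin{equation}\label{theta}
c_k\ge-\theta_k|r^k|_k^2,\qquad \ell_k:=\frac{\lambda_k}{\Lambda(\alpha)}\le2(1-\theta_k-\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 2: descent.}
By Lemma \ref{lem:L}(a), $\|r^k\|\le\sqrt{\kappa_k}\,|r^k|_k$ and $\|L_k^*\Gamma_k^{-1}r^k\|=\sqrt{\kappa_k}\,|r^k|_k$. Using $\ell_k\le2\le\kappa_k$, we get
\[
\frac{\ell_k}{\kappa_k}\|G^k\|^2\le\ell_k|r^k|_k^2+2\mu_k\sqrt{\kappa_k}\,|r^k|_k\|q^k\|+\mu_k^2\|q^k\|^2 .
\]
Together with (\ref{identity}), (\ref{theta}) and $\|s^k\|\le\|q^k\|$, this gives
\begin{align*}
2\langle G^k,\hat w^k-p\rangle-\frac{\ell_k}{\kappa_k}\|G^k\|^2
&\ge2\varepsilon|r^k|_k^2-4\mu_k\sqrt{\kappa_k}\,|r^k|_k\|q^k\|+\mu_k(2-\mu_k)\|q^k\|^2\\
&\ge(2\varepsilon-4\mu_k\kappa_k)|r^k|_k^2+\mu_k(1-\mu_k)\|q^k\|^2 .
\end{align*}
Here $4\mu_k\kappa_k\le\varepsilon<1$, and hence $\mu_k\le1/8$. Lemma \ref{lem:E} and $t_{k+1}\ge1$ now give
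\begin{equation}\label{descent}
E_{k+1}(p)\le E_k(p)-\frac{\lambda_k}{\kappa_k}\Big(\varepsilon|r^k|_k^2+\frac{\mu_k}2\|q^k\|^2\Big).
\end{equation}
We note that (\ref{descent}) used only (\ref{theta}), (i2) and $0\le\mu_k\le\varepsilon/(4\kappa_k)$.

By (i1) and (i3), $\kappa_k\le4\beta+1/\underline\gamma$. Summing (\ref{descent}), we obtain
\begin{equation}\label{summable}
\sum_k\big(\|r^k\|^2+\mu_k\|q^k\|^2\big)\le K_1E_0(p),
\end{equation}
with $K_1$ depending only on $\underline\gamma,\beta,\lambda,\varepsilon$. If $w^{-1}=w^0$, then $E_0(p)=\|w^0-p\|^2$. In view of (\ref{sum}) and $\mu_k^2\le\mu_k$, this proves (iii).

It also follows that $g^k\to0$. Since $\|d^{k+1}\|\le\alpha\|d^k\|+\|g^k\|$, we get $d^k\to0$. Thus the differences between $w^k$, $\hat w^k$, $v^k$ and $v^{k+1}$ tend to zero, and $\|v^k-p\|$ converges for every $p\in Z$. In particular $\{v^k\}$ is bounded, and $\langle v^k,p-p'\rangle$ converges for all $p,p'\in Z$. Hence any two weak cluster points $w,w'$ of $\{v^k\}$ satisfy
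\begin{equation}\label{opial}
\langle w-w',p-p'\rangle=0\qquad\textrm{for all }p,p'\in Z .
\end{equation}

\medskip\noindent\emph{Step 3: the weak cluster points of $\{P^k\}$ lie in $Z$.}
Since $L_kP^k=y^k=L_k\hat w^k$, we have
\begin{equation}\label{split}
\hat w^k=\Pi_k\hat w^k+(I-\Pi_k)P^k .
\end{equation}
Lemma \ref{lem:L}(c) then gives $\|P^k-p\|\le\kappa_k\|\hat w^k-p\|$. So $\{P^k\}$ and $\{q^k\}$ are bounded. By (F1), the operator
\[
M(x,u)=(Ax+Cx+u)\times(B^{-1}u-x)
\]
is maximally monotone on $H^2$, and $Z=\zer M\times\{0\}$. We have
\[
(u_A^k+Cx_A^k+u_B^k,\ r^k)\in M(x_A^k,u_B^k).
\]
The left side tends strongly to zero, because $\rho_k\to0$ and $C$ is Lipschitz continuous. The assertion follows from (F2) and $x_A^k-x_B^k\to0$.

\medskip\noindent\emph{Step 4: comparison of two cluster points.}
In this step we assume that $\{\Gamma_k\}$ is relatively compact. Let $\delta>0$, and let $j_m\le k_m$ be indices with $j_m\to\infty$. We claim that
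\begin{equation}\label{compare}
P^{j_m}\rightharpoonup p,\quad P^{k_m}\rightharpoonup p',\quad\sum_{j_m<i\le k_m}\mu_i\le\delta
\quad\Longrightarrow\quad\|p-p'\|\le K\delta .
\end{equation}

Put $n^k=\Pi_kv^{k+1}$. Since $\Pi_kL_k^*=0$, we have $\Pi_kG^k=\mu_k\Pi_kq^k$, and so
\[
n^k-n^{k-1}=-\frac{t_{k+1}\lambda_k}{\kappa_k}\,\mu_k\Pi_kq^k+(\Pi_k-\Pi_{k-1})v^k .
\]
By Lemma \ref{lem:L}(b) and the lower bound in (i4),
\begin{equation}\label{slow}
\|\Pi_k-\Pi_{k-1}\|+\|n^k-n^{k-1}\|\le K\mu_k .
\end{equation}
Pass to a subsequence along which $v^{j_m}\rightharpoonup w$, $v^{k_m}\rightharpoonup w'$, $\Gamma_{j_m}\to\Gamma$ and $\Gamma_{k_m}\to\Gamma'$. By (i1), $\Gamma,\Gamma'\in\mathcal P$. Let $\Pi,\Pi'$ be the corresponding projectors. Summing (\ref{slow}) and using weak lower semicontinuity of the norm, we find
\[
\|\Pi-\Pi'\|+\|\Pi w-\Pi'w'\|\le K\delta .
\]
Taking weak limits in (\ref{split}) along both sequences and subtracting, we get
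\[
w-w'=(I-\Pi)(p-p')+(\Pi w-\Pi'w')+(\Pi'-\Pi)p' .
\]
By Step 3, $p,p'\in Z$. Take the inner product with $p-p'$ and use (\ref{opial}). The result is
\[
\|(I-\Pi)(p-p')\|^2\le K\delta\|p-p'\|,
\]
and Lemma \ref{lem:L}(c) gives (\ref{compare}).

\medskip\noindent\emph{Step 5: $\{P^k\}$ has only one weak cluster point.}
Let $\mathcal R$ be the set of weak limits of subsequences $\{P^{j_m}\}$ along which $q^{j_m}\to0$. From $L_k(\hat w^k-P^k)=0$ we get
\[
\hat w^k-P^k=\big(s^k,\ -\Gamma_k^{-1}(s^k+R_k\hat e^k),\ \hat e^k\big),
\]
so $\|\hat w^k-P^k\|\le K\|q^k\|$. Every point of $\mathcal R$ is therefore both a point of $Z$ and a weak cluster point of $\{v^k\}$. By (\ref{opial}), $\mathcal R$ has at most one element.

If $\inf_k\mu_k>0$, then $q^k\to0$ by (\ref{summable}). All weak cluster points of $\{P^k\}$ then lie in $\mathcal R$, and we are done. Otherwise $\{\Gamma_k\}$ is relatively compact by (i5), and we distinguish two cases.

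Suppose that $\sum_k\mu_k<+\infty$. Any two weak cluster points are limits along indices $j_m\le k_m$. For each $\delta>0$, the sum in (\ref{compare}) is at most $\delta$ for large $m$. Hence the two points coincide.

Suppose that $\sum_k\mu_k=+\infty$. Let $P^{k_m}\rightharpoonup p'$ and $\delta>0$. For large $m$, let $i_m\le k_m$ be the largest index with $\sum_{i=i_m}^{k_m}\mu_i\ge\delta$. Since the series diverges, $i_m$ exists and tends to infinity. Choose $j_m\in[i_m,k_m]$ minimizing $\|q^j\|$. By (\ref{summable}),
\[
\delta\|q^{j_m}\|^2\le\sum_{i\ge i_m}\mu_i\|q^i\|^2\to0 .
\]
The maximality of $i_m$ gives $\sum_{j_m<i\le k_m}\mu_i<\delta$. Along a subsequence, $P^{j_m}\rightharpoonup p\in\mathcal R$, and (\ref{compare}) yields $\|p-p'\|\le K\delta$. The point $p$ is the only element of $\mathcal R$, so it depends neither on $\delta$ nor on $p'$. Letting $\delta\to0$ gives $p'=p$.

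In all cases $P^k\rightharpoonup(x^*,u^*,0)\in Z$. Since $r^k\to0$, this proves (i). If $\Gamma_k\equiv\gamma I$, then $z^k-y^k\to0$ and $y^k=x_B^k+\gamma u_B^k$, which proves (ii).

\medskip\noindent\emph{Step 6: strong convergence.}
Take $p=(x^*,u^*,0)$ in (\ref{identity}). By (\ref{summable}) and boundedness, $a_k+b_k+c_k\to0$. The difference between $c_k$ and the nonnegative number $\langle x_B^k-x^*,Cx_B^k-Cx^*\rangle$ tends to zero. Hence
\begin{equation}\label{gaps}
a_k\to0,\qquad b_k\to0,\qquad\langle x_B^k-x^*,Cx_B^k-Cx^*\rangle\to0 .
\end{equation}
As $r^k\to0$, it suffices to prove that one of $\{x_A^k\}$, $\{x_B^k\}$ converges strongly.

In case (a), $\phi(\|x_A^k-x^*\|)\le a_k$, where $\phi$ is a modulus for the bounded set $\{x^*\}\cup\{x_A^k:k\ge0\}$. Case (b) is the same with $b_k$. In case (c), cocoercivity and (\ref{gaps}) give $Cx_B^k\to Cx^*$, and demiregularity applies.

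In case (d), let $B=\partial g$; the argument for $A$ is identical. The subgradient inequalities at $x^*$ and at $x_B^k$ give, for all $\xi$,
\[
g(\xi)\ge g(x^*)+\langle u^*,\xi-x^*\rangle\ge g(x_B^k)+\langle u^*,\xi-x_B^k\rangle-b_k .
\]
By (F3), there are $(\tilde x^k,\tilde u^k)\in\gra\partial g$ with $\tilde x^k-x_B^k\to0$ and $\tilde u^k\to u^*$. Demiregularity gives $\tilde x^k\to x^*$, and so $x_B^k\to x^*$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.1]{CTY}. Take $\Gamma_k\equiv\gamma I$, $\mu_k\equiv0$ and $w^j=(z^j,0,0)$ for $j=-1,0$. Then Algorithm \ref{alg} generates (\ref{itos}). Since $2-\bar\varepsilon<2-\gamma/(2\beta)$, condition \emph{(i3)} holds for small $\varepsilon$ provided that the fraction in (\ref{old}) is at most $\Lambda=\Lambda(\alpha)$. With $S=\alpha(1+\alpha)+\alpha\delta+\sigma$, this means $1-\Lambda\le S(\Lambda+\alpha/\delta)$. The Cauchy--Schwarz inequality and the identity $\alpha(1+\alpha)\Lambda=(1-\alpha)^2(1-\Lambda)$ give
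\[
S(\Lambda+\alpha/\delta)\ge\big((1-\alpha)\sqrt{1-\Lambda}+\alpha\big)^2\ge1-\Lambda .
\]
\end{remark}

\begin{remark}
For $C=0$, $\alpha_k=0$ and scalar step sizes, the resolvent steps and the search direction of Algorithm \ref{alg} are those of \cite{ES} with coupling parameter $2-\gamma_k\mu_k$. The nondegeneracy condition of \cite{ES} corresponds to keeping $\mu_k$ away from zero, which is the easy case of Step 5. Iteration (\ref{itos}) has $\mu_k=0$. Step 4 and the rest of Step 5 cover this case and arbitrary passages between the two.
\end{remark}

We now turn to the convex minimization problem
\begin{equation}\label{convex}
\min_{x\in H}\ f(x)+g(x)+h(x).
\end{equation}
Because the step sizes are free, they can be found by backtracking from an arbitrary guess at every iteration. This dispenses with the global Lipschitz condition on $\nabla h$ in \cite[Theorem 3.3]{CTY}.

\begin{theorem}\label{thm:convex}
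Let $f,g:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. Let $h:H\to\mathbb R$ be convex and differentiable, with $\nabla h$ Lipschitz continuous on bounded sets. Suppose that $\zer(\partial f+\partial g+\nabla h)\ne\emptyset$. Fix a norm-compact set $\mathcal K\subset\mathcal P$ and $\theta,\varepsilon>0$, and let
\[
0\le\alpha_k\le\alpha<1,\qquad0<\lambda\le\lambda_k\le2(1-\theta-\varepsilon)\Lambda(\alpha).
\]
Run Algorithm \ref{alg} with $A=\partial f$, $B=\partial g$, $C=\nabla h$ and the rule (\ref{default}). At iteration $k$, choose any $\tilde\Gamma_k\in\mathcal K$, and let $\Gamma_k$ be the first of $\tilde\Gamma_k,\tilde\Gamma_k/2,\tilde\Gamma_k/4,\dots$ for which the resulting points satisfy
\begin{equation}\label{test}
h(x_A^k)\le h(x_B^k)+\langle\nabla h(x_B^k),x_A^k-x_B^k\rangle+\theta\langle r^k,\Gamma_k^{-1}r^k\rangle .
\end{equation}
Then the following hold.

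\noindent\emph{(i)} The number of trials per iteration is bounded.

\noindent\emph{(ii)} $\sum_k\rho_k^2<+\infty$, and $\{x_A^k\}$, $\{x_B^k\}$ converge weakly to a solution $x^*$ of (\ref{convex}).

\noindent\emph{(iii)} The convergence is strong if one of $\partial f$, $\partial g$, $\nabla h$ is demiregular at $x^*$.
\end{theorem}

\begin{proof}
Fix $(x,u,0)\in Z$. For all trial operators $\Gamma$, the numbers $\|\Gamma\|$ and $\|\Gamma\|\|\Gamma^{-1}\|$ are uniformly bounded. So are $\|L\|^2=\kappa\|\Gamma\|$, the correction parameter, and the Lipschitz constants of the two resolvents. Moreover
\[
x=J_{\Gamma B}(x+\Gamma u)=J_{\Gamma A}(x-\Gamma u-\Gamma Cx).
\]
Hence all trial points at iteration $k$ lie in a ball whose radius depends only on a bound for $\|\hat w^k\|$. If $\nabla h$ is $L_h$-Lipschitz on this ball, then (\ref{test}) holds as soon as $L_h\|\Gamma\|\le2\theta$. In particular each search terminates.

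Let $D(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle\ge0$. Then (\ref{test}) gives
\[
c_k=D(x_A^k,x)+D(x,x_B^k)-D(x_A^k,x_B^k)\ge-\theta|r^k|_k^2 .
\]
Thus (\ref{theta}) holds with $\theta_k=\theta$, and (\ref{descent}) follows. Therefore $\{v^k\}$ is bounded. So are, in turn, $g^k=(v^k-v^{k+1})/t_{k+1}$, $d^k$ and $\hat w^k$. One constant $L_h$ now serves for all $k$, which proves (i).

By (i), $\{\Gamma_k\}$ lies in a compact subset of $\mathcal P$. Hence $\{\kappa_k\}$ is bounded and (i1), (i4), (i5) hold. The rest of the proof of Theorem \ref{main}, up to and including (\ref{gaps}), needs only that $C$ is monotone and Lipschitz continuous on bounded sets. Every zero of $\partial f+\partial g+\nabla h$ solves (\ref{convex}), so (ii) follows. For (iii), apply the argument of case (d) to the relevant one of the three limits in (\ref{gaps}).
\end{proof}

\section{Necessity of the modifications}

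Algorithm \ref{alg} differs from (\ref{itos}) in two respects: it remembers a decomposition of $z^k$, and it applies a correction when the step size changes. We show that both are needed, already for scalar step sizes and $C=0$.

\subsection{The additional memory}

Let $H=\mathbb R^2$ and $C=0$, and let $A,B$ range over the subdifferentials of proper lower semicontinuous convex functions. Fix step sizes $0<\tau_1<\tau_2$ and constant parameters $\alpha_k\equiv\alpha\in[0,1)$, $\lambda_k\equiv\lambda\in(0,2\Lambda(\alpha))$. The state of (\ref{itos}) is $\zeta^k=(z^k,d^k)$, where now $d^k=z^k-z^{k-1}$. Let $\Phi_j(A,B,\zeta)$ be the state after one step of (\ref{itos}) with $\gamma=\tau_j$.

\begin{definition}
A map $Q(A,B,\zeta)\in H^2$ is called continuous if $Q(A_n,B_n,\zeta_n)\to Q(A,B,\zeta)$ whenever $\zeta_n\to\zeta$ and, for every $\tau>0$, $J_{\tau A_n}\to J_{\tau A}$ and $J_{\tau B_n}\to J_{\tau B}$ pointwise.

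A switching method is given by two continuous maps $Q_{12},Q_{21}$. For step sizes $\gamma_k\in\{\tau_1,\tau_2\}$, it sets $\zeta^{k+1}=Q_{jl}(A,B,\zeta^k)$ if $\gamma_{k-1}=\tau_j\ne\tau_l=\gamma_k$. If $\gamma_{k-1}=\gamma_k=\tau_j$, it performs the ordinary iteration $\zeta^{k+1}=\Phi_j(A,B,\zeta^k)$, with $x_B^k=J_{\tau_jB}(z^k+\alpha d^k)$.
\end{definition}

The maps $\Phi_j$ are continuous. So is every rule built from finitely many resolvent evaluations with prescribed parameters and continuous operations on their results. Examples are the rule that just replaces $\gamma$ by $\gamma_k$ in (\ref{itos}), and the relocation of \cite{LT,ABDT,ADT}.

\begin{theorem}\label{impossible}
For every switching method there are $A,B$ such that $A+B$ has a unique zero, a starting state, and step sizes $\gamma_k\in\{\tau_1,\tau_2\}$, for which $x_B^k$ stays away from that zero along infinitely many ordinary iterations.
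\end{theorem}

\begin{proof}
Suppose that some switching method admits no such example. Identify $\mathbb R^2$ with $\mathbb C$, and let $N_\omega$ be the normal cone operator of the line $e^{i\omega}\mathbb R$. Let $\hat Q_{jl}$ denote $Q_{jl}$ followed by $\Phi_l$. This map is continuous.

\medskip\noindent\emph{Step 1: the switch is determined when $A=B=N_0$.}
Let $x\in\mathbb R$, $u\in i\mathbb R$ and $D_\eta=\mathrm{diag}(\eta,1/\eta)$ with $\eta>0$. The maps
\[
A_\eta\xi=-u+D_\eta(\xi-x),\qquad B_\eta\xi=u+D_\eta(\xi-x)
\]
are gradients of convex quadratics, and for them $Z=\{(x,u,0)\}$. As $C=0$ is $\beta$-cocoercive for every $\beta$, Theorem \ref{main}(ii) shows that the iterates of $\Phi_j$ converge to $(x+\tau_ju,0)$ from any state. Alternate between the two step sizes. Before the $n$th switch, perform at least two ordinary iterations, and enough to bring the state within $1/n$ of this limit.

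Let $(z,d)=Q_{jl}(A_\eta,B_\eta,(x+\tau_ju,0))$, and let $(z^+,d^+)$ be its image under $\Phi_l$. By assumption $x_B^k\to x$ along the ordinary iterations. Consider the first two of them after each switch from $\tau_j$ to $\tau_l$. By continuity,
\[
J_{\tau_lB_\eta}(z+\alpha d)=J_{\tau_lB_\eta}(z^++\alpha d^+)=x .
\]
Since $B_\eta$ is single-valued, $z+\alpha d=z^++\alpha d^+=x+\tau_lu$. This point is fixed by $T_{\tau_l}$, so $z^+=x+\tau_lu$ and $d^+=\alpha d$. It follows that $\alpha^2d=0$, and hence $d^+=0$. We have shown that
\[
\hat Q_{jl}(A_\eta,B_\eta,(x+\tau_ju,0))=(x+\tau_lu,0).
\]
As $\eta\to0$, we have $J_{\tau B_\eta}y=x+(I+\tau D_\eta)^{-1}(y-x-\tau u)\to\operatorname{Re}y=J_{\tau N_0}y$, and likewise for $A_\eta$. By continuity, and since $x$ and $u$ were arbitrary,
\begin{equation}\label{forced}
\hat Q_{jl}(N_0,N_0,(z,0))=\Big(\operatorname{Re}z+i\,\frac{\tau_l}{\tau_j}\operatorname{Im}z,\ 0\Big)\qquad(z\in\mathbb C).
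\end{equation}

\medskip\noindent\emph{Step 2: ordinary iterations rotate the state.}
Take $A=N_\omega$ and $B=N_0$ with small $\omega>0$. The only zero of $A+B$ is $0$. For both step sizes, $(I-T_\gamma)y=\sigma y$ with $\sigma=(1-e^{2i\omega})/2=-i\omega+O(\omega^2)$. An ordinary iteration is thus the complex linear map $F_\omega$ given by
\[
z^+=(1-\lambda\sigma)(z+\alpha d),\qquad d^+=z^+-z .
\]
Its eigenvalues solve $(\xi-1)(\xi-\alpha)=-\lambda\sigma((1+\alpha)\xi-\alpha)$. One of them tends to $\alpha$ as $\omega\to0$. The other equals $1+i\lambda\omega/(1-\alpha)+O(\omega^2)$, and its spectral projector tends to
\[
\Theta(z,d)=\Big(z+\frac{\alpha}{1-\alpha}d,\ 0\Big).
\]
With $n(\varphi)=\lceil(1-\alpha)\varphi/(\lambda\omega)\rceil$, we conclude that
\begin{equation}\label{rotate}
F_\omega^{\,n(\varphi)}\to e^{i\varphi}\Theta\quad\textrm{as }\omega\to0,\ \textrm{uniformly for }\varphi\in[2\pi,4\pi].
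\end{equation}

\medskip\noindent\emph{Step 3: a run that does not converge.}
Let $\nu=\tau_2/\tau_1>1$. Choose a closed ball $\mathcal D$ of positive radius around $(\sqrt\nu,0)$ on which $1\le\|\Theta\zeta\|\le\nu$ and $\operatorname{Re}(z+\alpha d)\ge1$. Starting with step size $\tau_1$, consider the cycle
\[
\Psi_{\omega,\varphi}=F_\omega^{\,n(\varphi_3)}\circ\hat Q_{21}\circ F_\omega^{\,n(\varphi_2)}\circ\hat Q_{12}\circ F_\omega^{\,n(\varphi_1)},
\qquad\varphi\in[2\pi,4\pi]^3,
\]
where the maps $\hat Q_{jl}$ are evaluated at $(N_\omega,N_0)$. By continuity, these maps converge uniformly on compact sets as $\omega\to0$. Together with (\ref{rotate}), this shows that $\Psi_{\omega,\varphi}(\zeta)$ converges to a limit $\Psi_{0,\varphi}(\zeta)$, uniformly in $\zeta\in\mathcal D$ and $\varphi$.

By (\ref{forced}), in the limit the first switch multiplies the modulus by a factor that takes every value in $[1,\nu]$ as $\varphi_1$ varies. For the second switch the range is $[1/\nu,1]$. Given $\zeta\in\mathcal D$, we can therefore choose $\varphi_1$ so that the modulus becomes $\nu$, then $\varphi_2$ so that it becomes $\sqrt\nu$, and finally $\varphi_3$ so that $\Psi_{0,\varphi}(\zeta)=(\sqrt\nu,0)$.

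Fix $\omega>0$ so small that the uniform error is less than the radius of $\mathcal D$. Then every $\zeta\in\mathcal D$ is returned to $\mathcal D$ by some cycle. Concatenating cycles gives a run with $x_B^k=\operatorname{Re}(z^k+\alpha d^k)\ge1$ at infinitely many ordinary iterations. This contradicts our assumption.
\end{proof}

Without inertia and with scalar step sizes, Algorithm \ref{alg} stores two vectors. Theorem \ref{impossible} shows that the single vector $z^k$ is not enough.

\subsection{The size of the correction}

The lower bound in (i4) is linear in the change of the step size. It cannot be replaced by a bound of smaller order.

\begin{proposition}
Let $0<\tau_1<\tau_2$, and let $\psi:[0,+\infty)\to[0,+\infty)$ satisfy $\liminf_{t\downarrow0}\psi(t)/t=0$. There are step sizes $\gamma_k\in[\tau_1,\tau_2]$ with the following property. If Algorithm \ref{alg} is applied to $H=\mathbb R$ and $A=B=C=0$, with $u^0\ne0$, $\alpha_k=0$, $\lambda_k\in(0,2]$ and
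\[
0\le\mu_k\le\min\{1/(4\kappa_k),\ \psi(|\gamma_k-\gamma_{k-1}|)\},
\]
then $\{x_B^k\}$ does not converge.
\end{proposition}

\begin{proof}
Let $\Delta=\tau_2-\tau_1$, and choose $\eta_m\in(0,\Delta/2]$ with $\psi(\eta_m)\le2^{-m}\eta_m$. In the $m$th sweep, let the step size rise from $\tau_1$ by $\lfloor\Delta/\eta_m\rfloor$ increments of size $\eta_m$, and return in the same way. Then $\{\gamma_k\}$ does not converge. The $m$th sweep contributes at most $2^{1-m}\Delta$ to $\sum_k\mu_k$, so this sum is finite.

The algorithm gives $x_B^k=x^k+\gamma_ku^k$, $s^k=-\gamma_ku^k$ and $r^k=\gamma_k^2\mu_ku^k$. Hence
\[
x^{k+1}=x^k,\qquad u^{k+1}=\big(1-\lambda_k\gamma_k^2\mu_k/\kappa_k\big)u^k .
\]
The factors lie in $[1/2,1]$, and their deviations from $1$ are summable. So $u^k$ has a nonzero limit, and $x_B^k=x^0+\gamma_ku^k$ does not converge.
\end{proof}

\section{Conclusions and future works}

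We have extended the convergence theorem of Cui, Tang and Yang from one fixed step size to step sizes and metrics of unrestricted variation. The number of operator evaluations per iteration is unchanged, and the residual bound does not depend on the variation. The price is additional memory and a correction at each change of the step size. Section 4 shows that neither can be omitted.

Several questions remain open. We do not know whether (i5) can be dropped for operator-valued step sizes in infinite dimensions, and step sizes that tend to zero are not covered. Our estimate concerns the best iterate. A change of the step size can enlarge a residual that was already small, and we claim no rate for the last iterate. Finally, we have not tested the method numerically. Theorems \ref{main} and \ref{thm:convex} apply to any adaptive rule within the stated bounds, such as residual balancing or diagonal quasi-Newton scaling, and it would be useful to compare such rules on the image inpainting problem of \cite{CTY}.

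\end{document}
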